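# One Extra Dimension Hides Mode Collapse in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Ma and Risteski showed that small discriminators control the Wasserstein distance on invertible and injective neural network generators. Their discriminators undo the generator layer by layer. We ask whether the guarantee needs the layers, or only that the generator, as a map, is smooth and bi-Lipschitz with polynomial constants.

When the latent and output dimensions agree, these properties of the map suffice. We show that one additional output dimension destroys the guarantee. If injective one-way functions exist, there is a polynomial-size, smooth, globally bi-Lipschitz generator $\mathbb R^{d-1}\to\mathbb R^d$ that no efficient Lipschitz discriminator can tell from $z\mapsto(z,0)$, even knowing its weights. Yet the two distributions are $(\sqrt2-o(1))\sqrt d$ apart in Wasserstein distance. We also prove a converse: in any codimension, two such generators that are far apart, but indistinguishable under small noise, yield an injective one-way function.

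## 1 Introduction

A GAN can make its loss small while covering little of the target distribution [1]. Bai, Ma and Risteski [2] ruled this out for several generator classes by tailoring the discriminator to the class. They observed that some restriction is unavoidable, since general networks can produce pseudorandom output. The restriction they chose was well-conditioned invertibility or injectivity. This paper determines how much that restriction achieves by itself.

### 1.1 Background on restricted approximability

A discriminator class $\mathcal F$ induces the integral probability metric (IPM)
$$W_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|.$$
It has *restricted approximability* for a class $\mathcal G$ if $W_{\mathcal F}$ and the Wasserstein distance $W_1$ control each other on $\mathcal G$. The direction that excludes mode collapse is
$$W_{\mathcal F}(p,q)\ \ge\ W_1(p,q)^\alpha/\mathrm{poly}(d)\qquad\text{for all }p,q\in\mathcal G,\tag{1}$$
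with $\alpha$ a constant. Section 4.1 of [2] proves (1) for invertible networks. Section 4.2 proves a smoothed analogue for injective networks, whose outputs lie on a manifold. Both results assume that every layer is well conditioned, and both discriminators invert the layers in turn.

### 1.2 A question: the map or the network?

Call a generator *regular* if it is bi-Lipschitz and has three bounded derivatives, all with polynomial constants. This condition ignores the architecture. It requires that the generator lose no information about its latent vector. We ask:

> Do efficient regular generators always admit efficient discriminators with restricted approximability?

The answer depends on the codimension.

- **In codimension zero they do** (Proposition 3.1). This follows by combining known arguments.
- **In codimension one they do not**, provided injective one-way functions exist (Theorem 4.1). The IPM can be negligible while $W_1$ is as large as the distance between two independent samples.
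- **The assumption is necessary** (Theorem 5.1). A far but indistinguishable pair of efficient regular generators exists if and only if injective one-way functions exist.

In the counterexample, the extra output coordinate vanishes on a latent ball of any prescribed polynomial radius. So even in codimension zero, the guarantee depends on how the generator behaves at latent vectors that are essentially never sampled.

### 1.3 Design of the generator

We read a seed from a few latent coordinates $u$ and expand it to a long pseudo-Gaussian vector $y$. The other latent coordinates enter $y$ as faint noise. For injectivity the output must also determine $u$, but publishing $u$ would reveal the seed.

We therefore encrypt $u$ by rotating it through angles that depend on $y$. These angles are given by an exponentially wide network with one neuron for each seed. Few neurons are active at once, so the rotation is well conditioned. The generator can evaluate the network because it knows its own seed, and hence which neurons are active.

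This evaluation fails when the latent noise is large enough to activate a neuron of some other seed. The extra coordinate signals large noise and switches the rotation off.

Two obstacles remain. Continuity forces the seed to be undefined on a noticeable part of the latent space, so we use many seeds. Also, a seed would be encrypted under itself, so we make the rotation erase it.

### 1.4 Related work

Chen, Li, Li and Meka [4] used local pseudorandom generators to build ReLU generators that fool all efficient Lipschitz discriminators. Their generators threshold the latent vector and are far from injective, so they leave the present question open. They achieve constant depth, which we do not.

Pareek and Risteski [13] showed that smooth bi-Lipschitz bijections of $\mathbb R^d$ have small encoders, whatever the architecture. Their hard instance applies a one-way permutation to the signs of the latent vector and is not injective. Ours satisfies every hypothesis of their positive result, with polynomial constants, except that the output has one more dimension.

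Odena et al. [12] studied generator conditioning experimentally. Kiani, Wang and Weber [10] proved hardness of supervised learning on manifolds of bounded curvature. Goldreich [7] showed that far but indistinguishable samplable distributions yield one-way functions. Theorem 5.1 obtains injective ones from regular generators.

We borrow several devices. Reading bits from Gaussian signs with a cutoff near zero appears in [5]. Our rotation is a coupling layer in the spirit of [6]. The random shift in our codebook is modelled on Naor's commitment scheme [11]. The converse uses rounded shears, as in integer wavelet transforms [3].

## 2 Preliminaries and Notation

All objects are sequences indexed by $d$, and all statements are for large $d$. We write $\mathrm{poly}$ for a quantity $d^{O(1)}$, and *negligible* means $d^{-\omega(1)}$. Circuits are non-uniform, so a discriminator may depend on the generator's weights.

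Let $\gamma_k$ be the standard Gaussian on $\mathbb R^k$. A generator $G:\mathbb R^k\to\mathbb R^d$ produces the distribution $G_\#\gamma_k$. It is *$L$-regular* if it is $C^3$ and, for all $z,z'$,
$$\|G(0)\|\le L,\qquad \|D^iG(z)\|\le L\ \ (i=1,2,3),\qquad \|G(z)-G(z')\|\ge\|z-z'\|/L.$$
It is *regular* if $L\le\mathrm{poly}$. All distributions considered below satisfy $\mathbb Ee^{\|X\|/M}\le2$ for some $M\le\mathrm{poly}$.

A function is *efficient* if, for each $t$, a Boolean circuit of size $(dt)^{O(1)}$ evaluates it to within $2^{-t}$ on the ball of radius $t$. A class $\mathcal F$ is *admissible* if its members are efficient and satisfy
$$|f(x)-f(x')|\le\mathrm{poly}\cdot(1+\|x\|+\|x'\|)\,\|x-x'\|,$$
with the same polynomials for all members. This covers ReLU networks of polynomial size, bit complexity and Lipschitz constant, as well as log-density discriminators.

**Indistinguishability.** Let $p^\beta=p*\mathsf N(0,\beta^2I)$. We write $p\approx q$ if, for every inverse polynomial $\beta$, every polynomial-size circuit has negligible advantage in telling $p^\beta$ from $q^\beta$. The circuit may read polynomially many digits of its sample. Comparing shifted Gaussians under a coupling gives
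$$\mathrm{TV}(p^\beta,q^\beta)\le W_1(p,q)/\beta.\tag{2}$$

**Lemma 2.1.** *Suppose $p\approx q$.*

*(a) $W_{\mathcal F}(p,q)$ is negligible for every admissible $\mathcal F$.*

*(b) $\Phi_\#p\approx\Phi_\#q$ for every efficient $\mathrm{poly}$-Lipschitz map $\Phi$.*

The proof is in Appendix A. The smoothed IPM of [2] is at most $W_{\mathcal F}^{1/2}$, so (a) covers it too.

**One-way functions.** A family $F$ of functions on $\{0,1\}^\ell$, computed by polynomial-size circuits, is *one-way* if every polynomial-size circuit inverts it on a uniform input with probability $\ell^{-\omega(1)}$. We use three standard results.

- *Goldreich–Levin [8].* If $F$ is one-way and $x,r$ are uniform, then $\langle x,r\rangle\bmod 2$ is indistinguishable from a fresh random bit given $(F(x),r)$.
- *Håstad–Impagliazzo–Levin–Luby [9].* One-way functions yield pseudorandom generators of any polynomial stretch.
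- *Yao [15].* Suppose that, for a fixed inverse polynomial $\delta$, every polynomial-size circuit fails to invert $F$ on at least a $\delta$ fraction of inputs at all large lengths. Then a polynomial direct power of $F$ is one-way.

## 3 Restricted Approximability in Equal Dimension

We begin with the case in which the architecture is irrelevant. The following combines the argument of [2, Section 4.1] with inversion by local search, as in [13].

**Proposition 3.1.** *Let $\mathcal G$ be generated by uniformly efficient $L$-regular maps $\mathbb R^d\to\mathbb R^d$, where $L\le\mathrm{poly}$. Then $\mathcal F=\{\log p-\log q:p,q\in\mathcal G\}$ is admissible, and for all $p,q\in\mathcal G$,*
$$W_2(p,q)^2/L^2\ \le\ W_{\mathcal F}(p,q)\ \le\ \mathrm{poly}\cdot W_2(p,q).$$

In particular, (1) holds with $\alpha=2$. The proof is in Appendix B.

## 4 Failure of Restricted Approximability in Codimension One

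### 4.1 Gaussian targets

Let $\chi$ be the $C^3$ step function that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and has $\chi'(t)=140t^3(1-t)^3$ in between. We consider two targets: $p_0=\gamma_{d-1}\otimes\delta_0$, which is generated by $z\mapsto(z,0)$, and $p_1=\gamma_d$.

**Theorem 4.1.** *Assume injective one-way functions exist. Fix $\eta\in(0,1]$ and an integer $R$ with $2\sqrt d\le R\le\mathrm{poly}$. For each $c\in\{0,1\}$ there is an efficient regular generator $G_c:\mathbb R^{d-1}\to\mathbb R^d$, computed by a polynomial-size network with activations $\{\chi,\sin,(\cdot)^2\}$, whose distribution $q_c$ has the following properties.*

1. *(Indistinguishability) $q_c\approx p_c$.*
2. *(Mode collapse) $W_1(p_c,q_c)\ge(\sqrt2-o(1))\sqrt d$. All but a negligible part of $q_c$ lies within distance $d^\eta$ of a set of at most $\exp(d^\eta)$ points.*

*Moreover, the last coordinate of $G_0$ vanishes on $\{\|z\|\le R\}$.*

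By Lemma 2.1, no admissible class satisfies (1), even for the two-element class $\mathcal G=\{p_0,q_0\}$. The case $c=1$ gives a hypersurface with a public, well-conditioned chart whose samples look like full-dimensional white noise.

Deleting the last coordinate of $G_0$ leaves a smooth self-map of $\mathbb R^{d-1}$. It is bi-Lipschitz on the ball of radius $R$ and has properties 1 and 2 for the target $\gamma_{d-1}$. Thus Proposition 3.1 fails if the lower Lipschitz bound is required only on a prescribed ball of polynomial radius.

We now give the construction. Put $n=\lfloor d^{\eta/11}\rfloor$ and $m=d-1-2n^2$, so that $m\ge n^{10}$. Write the latent vector as
$$z=(u,w)\in\mathbb C^{n\times n}\times\mathbb R^m,$$
with all real and imaginary parts standard normal.

**Lemma 4.2 (Codebook).** *There is an efficient map from $(j,s)\in[n]\times\{\pm1\}^n$ to*
$$C(j,s)=\big(P(j,s),P_0(j,s),\theta(j,s)\big)\in[-n,n]^m\times[-n,n]\times[0,2\pi)^{n\times n}$$
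*with the following properties.*

*(a) For all $(j,s)$ and $(j',s')$,*
$$\big|\langle P(j,s),P(j',s')\rangle/m-\mathbf 1\{(j,s)=(j',s')\}\big|\le n^{-2}.$$

*(b) For any $j$ and uniform $s$, the law of $C(j,s)$ is $\approx\gamma_{m+1}\otimes\mathrm{Unif}[0,2\pi)^{n\times n}$.*

**Seeds and weights.** Row $j$ of $u$ supplies the seed $s_j=(\operatorname{sign}\operatorname{Re}u_{jl})_{l\le n}$. Define
$$a_j=\prod_{l}\chi\big(2n^2(\operatorname{Re}u_{jl})^2-1\big),\qquad b_j=\sin\frac{\pi a_j}2\prod_{j'<j}\cos\frac{\pi a_{j'}}2,$$
$$Y(u)=\sum_jb_jP(j,s_j),\qquad Y_0(u)=\sum_jb_jP_0(j,s_j).$$
The weight $b_j$ vanishes near the set where $s_j$ changes. By telescoping,
$$\sum_jb_j^2=1-\prod_j\cos^2\frac{\pi a_j}2\le1,\quad\text{with equality if some }a_j=1.\tag{3}$$

**The embedding.** Let $S(u,w)=(u,y,h)$, where
$$y=\sqrt{1-R^{-2}}\;Y(u)+\frac wR,\qquad h=c\,Y_0(u)+(2n^2+1)\,\chi(\|z\|^2-R^2).$$

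**The rotation.** Obtain $\vartheta(j,s)$ from $\theta(j,s)$ by adding $\pi$ to each entry $(j,l)$ with $s_l=-1$. Put $\phi(t)=\chi(4\sqrt n\,t/m-1)$ and
$$\Theta(y)=\sum_{j\in[n]}\ \sum_{s\in\{\pm1\}^n}\phi\big(\langle y,P(j,s)\rangle\big)\,\vartheta(j,s),$$
$$\omega(u,y,h)=\chi(n^2+1-h)\;\chi(R^2+1-\|u\|^2)\;\chi(9m-\|y\|^2).$$
With exponentials and the product $\odot$ taken entrywise, define
$$T(u,y,h)=\big(e^{\mathrm i\,\omega(u,y,h)\Theta(y)}\odot u,\ y,\ h\big),\qquad G_c=T\circ S.$$

Call the neuron $(j,s)$ *active* at $y$ if $\phi(\langle y,P(j,s)\rangle)>0$.

**Lemma 4.3 (Active neurons).**

*(a) If $\|y\|\le3\sqrt m$, at most $288n$ neurons are active at $y$.*

*(b) Let $\|z\|^2\le R^2+1$ and $S(z)=(u,y,h)$. Then $\|y-Y(u)\|\le2$ and $\|y\|\le2\sqrt m$. Only neurons $(j,s_j)$ with $b_j>0$ can be active. If $b_j\ge n^{-1/2}$, then $\phi(\langle y,P(j,s_j)\rangle)=1$.*

These lemmas give the theorem as follows. Part (a) makes $T$ a well-conditioned diffeomorphism, and part (b) makes $T\circ S$ efficient. With overwhelming probability some neuron is fully on. Its added angles $\pi$ erase its seed from $u$, and its angles $\theta$ then act as a one-time pad for the other seeds. Once all seeds are hidden, (3) makes $Y$ look Gaussian. Appendix C contains the full proofs.

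### 4.2 Other targets and activations

**Corollary 4.4.** *Assume injective one-way functions exist. Let $p$ be generated by $z\mapsto\Phi(z,0)$, where $\Phi:\mathbb R^d\to\mathbb R^D$ is efficient and $L$-regular, with $L,D\le\mathrm{poly}$. Then some efficient regular generator $\mathbb R^{d-1}\to\mathbb R^D$ has a distribution $q\approx p$ with $W_1(p,q)\ge\sqrt d/L$.*

*Proof.* Take $\Phi\circ G_0$. Apply Lemma 2.1(b) and the lower Lipschitz bound on $\Phi$. ∎

This covers the layerwise injective generators of [2] when they have bounded depth and regular layers. To obtain $\Phi$, take the first non-square weight matrix, append a unit column orthogonal to its range, and feed the extra coordinate to that column. So each of these distributions is imitated by a distant regular generator with the same input and output dimensions.

**Corollary 4.5.** *Under the same assumption, properties 1 and 2 of Theorem 4.1 also hold for polynomial-size ReLU generators $\mathbb R^{d-1}\to\mathbb R^d$ that are globally bi-Lipschitz with polynomial constants.*

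The proof is in Appendix C.4.

## 5 Necessity of Injective One-Way Functions

**Theorem 5.1.** *Suppose $p,q$ are generated by efficient regular maps $\mathbb R^k\to\mathbb R^d$, with $p\approx q$ and $W_1(p,q)\ge1/\mathrm{poly}$. Then injective one-way functions exist.*

It is not enough to restrict a generator to a grid. The restriction is injective, but an inverter for it might work only on exact images of grid points, which a discriminator never sees.

We instead thicken the generator to a map between spaces of equal dimension. We then round this map injectively, in such a way that almost every point of its image is represented. An inverter for the rounded map computes the density of the smoothed distribution, and comparing densities separates $p^\beta$ from $q^\beta$. The proof is in Appendix D.

## 6 Conclusion

For efficient smooth bi-Lipschitz generators, restricted approximability is automatic in equal dimension. With one more output dimension, undetectable mode collapse is possible exactly when injective one-way functions exist. The injective guarantee of [2] therefore rests on the layerwise structure, and conditioning of the map cannot replace it.

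Our generators have polynomial depth and polynomial condition number. We do not know whether a constant condition number can hide mode collapse. We also do not know whether restricted approximability holds in equal dimension for bi-Lipschitz generators that are not smooth.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Randomized circuits are allowed as tests, since their coins can be fixed by averaging.

(a) For each $d$, choose $f\in\mathcal F$ attaining at least half the supremum, and normalize $f(0)=0$. The complement of a suitable ball of polynomial radius contributes negligibly to the expectations of $f$. Inside that ball $|f|\le\mathrm{poly}$, so an affine rescaling of $f$ can serve as an acceptance probability. Hence $|\mathbb E_{p^\beta}f-\mathbb E_{q^\beta}f|$ is negligible.

Removing the noise changes this quantity by at most $\beta\cdot\mathrm{poly}$, with a polynomial independent of $\beta$. As $\beta$ is an arbitrary inverse polynomial, the claim follows.

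(b) Fix a test and its noise level $\beta$. A polynomial-size circuit can apply $\Phi$, add the noise and run the test, up to negligible error. So the test has negligible advantage on $\Phi_\#(p^{\beta'})$ and $\Phi_\#(q^{\beta'})$ for every inverse polynomial $\beta'$. By (2), removing the noise $\beta'$ changes the advantage by at most $\mathrm{poly}\cdot\beta'/\beta$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

**Admissibility.** Regularity gives $\|DG^{-1}\|\le L$ for the inverse of the Jacobian. Given $x$, put $r(z)=G(z)-x$. Starting from $0$, iterate
$$z^+=z-\lambda\,DG(z)^{-1}r(z),\qquad\lambda=\frac1{L^3(1+\|r(0)\|)}.$$
By Taylor's theorem and induction,
$$\|r(z^+)\|\le(1-\lambda)\|r(z)\|+\tfrac12L^3\lambda^2\|r(z)\|^2\le(1-\lambda/2)\|r(z)\|.$$
So $G$ is onto. The contraction tolerates exponentially small rounding errors, and $DG$ can be computed by finite differences. Thus $z=G^{-1}(x)$ is efficient, and so is
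$$\log p(x)=-\tfrac12\|z\|^2-\log|\det DG(z)|-\tfrac d2\log2\pi.$$
Its gradient has norm at most $L(\|z\|+dL^2)\le\mathrm{poly}\cdot(1+\|x\|)$.

**Restricted approximability.** The upper bound follows from this gradient bound and Cauchy–Schwarz under an optimal coupling.

Talagrand's inequality [14] states that $W_2(\nu,\gamma_d)^2\le2\,\mathrm{KL}(\nu\|\gamma_d)$. Taking $\nu=G^{-1}_\#q$ gives $W_2(p,q)^2\le2L^2\,\mathrm{KL}(q\|p)$. The same holds with $p$ and $q$ exchanged. Finally, the discriminator $\log p-\log q$ has advantage $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

Let $F_0$ be an injective one-way function on $\ell=\lfloor\sqrt{n/2}\rfloor$ bits. Parse $s$ as $\ell$ pairs $(x,r)$ of $\ell$-bit strings, plus leftover bits. Let $F(s)$ list the pairs $(F_0(x),r)$ and the leftover bits. Then $F$ is injective.

By Goldreich–Levin and a hybrid argument, the $\ell$ bits $\langle x,r\rangle$ are pseudorandom given $F(s)$. Stretch them to a string $K(s)$ of length $n(m+1+n^2)$, which is still pseudorandom given $F(s)$. Over $\mathbb F_2$, set
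$$\Gamma(j,s)=K(s)+A_jF(s)+v_j.$$
For any fixed matrices $A_j$ and vectors $v_j$, the string $\Gamma(j,s)$ is pseudorandom when $s$ is uniform. If instead the $A_j,v_j$ are uniformly random, then the strings $\Gamma(j,s)$ are uniform and pairwise independent, because $F$ is injective.

Cut $\Gamma(j,s)$ into integers $i\in\{0,\dots,2^n-1\}$. Map each of the first $m+1$ to the Gaussian quantile of $(i+\frac12)2^{-n}$, rounded to $n$ binary places. Map each of the rest to $2\pi i2^{-n}$. This defines $C(j,s)$.

For uniform $i$, the rounded quantile lies in $[-n,n]$ and is within $2^{-\Omega(n)}$ of $\gamma_1$ in $W_2$. The angle is similarly close to uniform. With (2), this proves (b) for every choice of $A_j,v_j$.

For random $A_j,v_j$, each normalized inner product in (a) is an average of $m$ independent variables in $[-n^2,n^2]$. Their mean is within $2^{-\Omega(n)}$ of the indicator. By Hoeffding's inequality, (a) fails for a given pair with probability at most $2e^{-m/(8n^8)}\le2e^{-n^2/8}$. There are $n^24^n$ pairs, so some choice satisfies (a). Fix that choice. ∎

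### C.2 Proof of Lemma 4.3

(a) Take any $N\le n^2$ active neurons. By Lemma 4.2(a), the sum of their vectors $P$ has squared norm at most $m(N+N^2n^{-2})\le2Nm$. Taking its inner product with $y$ gives
$$\frac{Nm}{4\sqrt n}\le3\sqrt m\,\sqrt{2Nm},$$
so $N\le288n$. Since $288n+1\le n^2$, there cannot be more than $288n$ active neurons.

(b) By (3), $\sum_jb_j\le\sqrt n$. Lemma 4.2(a) therefore gives
$$\Big|\|Y\|^2/m-\sum_jb_j^2\Big|\le1/n.\tag{4}$$
Hence $\|y-Y\|\le R^{-2}\|Y\|+\|w\|/R\le2$ and $\|y\|\le2\sqrt m$. For every $(j,s)$,
$$\big|\langle y,P(j,s)\rangle/m-b_j\mathbf 1\{s=s_j\}\big|\le n^{-3/2}+3m^{-1/2}\le1/n.$$
The remaining claims follow because $\phi(t)=0$ for $t/m\le1/(4\sqrt n)$ and $\phi(t)=1$ for $t/m\ge1/(2\sqrt n)$. ∎

### C.3 Proof of Theorem 4.1

We have $|Y_0|\le n^{3/2}\le n^2$. Together with Lemma 4.3(b), this shows that at $S(z)$,
$$\|z\|\le R\ \Longrightarrow\ h=cY_0,\ \ \omega=1;\qquad\qquad\|z\|^2\ge R^2+1\ \Longrightarrow\ \omega=0.\tag{5}$$
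In particular, the last coordinate of $G_0$ vanishes on the ball of radius $R$.

**Regularity.** Each $s_j$ is locally constant near the support of $b_j$. So $Y$, $Y_0$ and $S$ are $C^3$, with polynomially bounded derivatives. The map $S$ has the globally $\mathrm{poly}$-Lipschitz left inverse
$$(u,y,h)\mapsto\big(u,\ R(y-\sqrt{1-R^{-2}}\,Y(u))\big).$$

An inactive neuron contributes nothing to $\Theta$ or to its first three derivatives. On the support of $\omega$ we have $\|y\|\le3\sqrt m$ and $\|u\|\le R+1$. Lemma 4.3(a) therefore bounds the first three derivatives of $T$ by $\mathrm{poly}$ everywhere.

The map $T$ preserves $\|u\|$, $y$ and $h$. Its inverse is thus given by the same formula with $-\Theta$, and obeys the same bounds. Since $G_c(0)=0$, the generator $G_c=T\circ S$ is regular.

**The network.** Products can be computed from squares. Simulate the codebook circuit by writing each NAND gate as $1-xx'$, and feed it the soft bits $\chi(4n\operatorname{Re}u_{jl})$. Multiply its decoded outputs by
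$$e_j=\prod_l\chi\big(16n^2(\operatorname{Re}u_{jl})^2-1\big).$$
When $e_j>0$, the soft bits are exactly the bits of $s_j$. So this network computes $e_jP(j,s_j)$, $e_jP_0(j,s_j)$ and $e_j\vartheta(j,s_j)$ for all $u$. When $b_j>0$ we have $e_j=1$, so it also computes $Y$, $Y_0$ and $S$.

By (5) and Lemma 4.3(b), at every point $S(z)$,
$$\omega\,\Theta(y)=\omega\sum_{j=1}^n\phi\big(\langle y,e_jP(j,s_j)\rangle\big)\,e_j\vartheta(j,s_j).$$
This sum has only $n$ terms. It gives a polynomial-size network for $G_c$ and shows that $G_c$ is efficient.

**Indistinguishability.** Put $\tilde u_{jl}=s_{jl}u_{jl}$. By symmetry, the seeds $s_1,\dots,s_n$ are uniform, mutually independent, and independent of $(\tilde u,w)$. The weights $b_j$ and the event
$$\mathcal A=\Big\{\|z\|\le R,\ \ \sum_jb_j^2=1\Big\}$$
depend only on $(\tilde u,w)$.

We have $a_j=1$ whenever $|\operatorname{Re}u_{jl}|\ge1/n$ for all $l$. This has probability at least $1-2/\sqrt{2\pi}\ge1/5$, independently over $j$. By (3) and Gaussian concentration,
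$$\mathbb P(\mathcal A^c)\le(4/5)^n+e^{-d/2},$$
which is negligible.

Fix $(\tilde u,w)\in\mathcal A$, and let $j^*$ be the first index with $b_{j^*}\ge n^{-1/2}$. The comparisons below hold uniformly over all fixed values, because a non-uniform circuit can hard-wire the most favorable ones.

*Step 1: one seed is erased.* By (5) and Lemma 4.3(b), the rotation angles are $\vartheta(j^*,s_{j^*})+\Theta'$, where
$$\Theta'=\sum_{j\ne j^*}\phi\big(\langle y,P(j,s_j)\rangle\big)\,\vartheta(j,s_j).$$
The added angles $\pi$ in $\vartheta(j^*,s_{j^*})$ multiply row $j^*$ of $u$ by $s_{j^*}$. Let $u'$ be $u$ with that row replaced by the corresponding row of $\tilde u$. Then
$$G_c(z)=\big(e^{\mathrm i\theta(j^*,s_{j^*})}\odot e^{\mathrm i\Theta'}\odot u',\ \ y,\ \ cY_0\big).\tag{6}$$

Fix the other seeds as well. Since $u'$ does not depend on $s_{j^*}$, the right side of (6) depends on $s_{j^*}$ only through $C(j^*,s_{j^*})$. It is an efficient $\mathrm{poly}$-Lipschitz function of that codeword. By Lemmas 4.2(b) and 2.1(b), we may replace the codeword in (6) by independent Gaussians and uniform angles.

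*Step 2: the other seeds are hidden.* The new angles are independent of everything else in (6). So, given $(\tilde u,w)$, the first output block is uniform on the torus
$$\{x:|x_{jl}|=|\tilde u_{jl}|\text{ for all }j,l\},$$
independently of the seeds and the new Gaussians. Each remaining seed now affects the output only through its codeword in $Y$ and $Y_0$. By the same two lemmas, we may replace these codewords, one at a time, by independent Gaussians.

*Step 3: the result is Gaussian.* Since $\sum_jb_j^2=1$, the pair $(Y,Y_0)$ now has law $\gamma_{m+1}$ given $(\tilde u,w)$, independently of the first block. Use this same conditional law on $\mathcal A^c$, at negligible cost in total variation.

The first block then has the moduli of $u$ and independent uniform phases, so it is standard Gaussian. Independently of it, $y=\sqrt{1-R^{-2}}\,Y+w/R$ has law $\gamma_m$. The last coordinate $cY_0$ is independent of both. This distribution is $p_c$.

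**Mode collapse.** Take any coupling of $q_c$ and $p_c$. Let $g\sim\gamma_m$ be the middle block of the sample from $p_c$. By a union bound, with probability $1-o(1)$,
$$\|g\|^2\ge(1-o(1))m\qquad\text{and}\qquad|\langle g,P(j,s)\rangle|\le3\sqrt{nm}\ \text{ for all }(j,s).$$
Then $|\langle g,Y(u)\rangle|\le3n\sqrt m=o(m)$ for every $u$. On $\mathcal A$, (4) gives $\|Y\|^2\ge(1-1/n)m$, and $\|y-Y\|\le2$. Hence $\|g-y\|\ge(\sqrt2-o(1))\sqrt d$ with probability $1-o(1)$. This proves the bound on $W_1$.

Except with negligible probability, $\mathcal A$ holds and $\|u\|\le2n$. Then $G_c(z)$ is within $2n+2+n^2$ of $(0,Y,0)$. The vector $Y$ has norm at most $2\sqrt m$ and lies in one of $2^{n^2}$ subspaces of dimension at most $n$. Unit nets of these balls have at most
$$2^{n^2}(1+4\sqrt m)^n\le\exp(d^\eta)$$
points in total, and $G_c(z)$ is within $O(n^2)=o(d^\eta)$ of one of them. ∎

### C.4 Proof of Corollary 4.5

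Write $G_c(z)=(u,w/R,0)+H(z)$. Let $\kappa$ be an odd, nondecreasing, piecewise quadratic $C^1$ function that is the identity on $[0,R+1]$ and constant beyond $R+2$. Apply it to each real coordinate.

Then $H=H\circ\kappa$. Indeed, if $\kappa(z)\ne z$, both points have squared norm at least $R^2+1$. They have the same seeds, weights and value of $h$, and both have $\omega=0$. In the network for $H\circ\kappa$, every gate after $\kappa$ has polynomially bounded input.

Measure errors by the sup norm plus the Lipschitz constant. Suppose $\tilde\sigma$ and $\tilde g$ approximate $\sigma$ and $g$ with error $\varepsilon$, and $\sigma'$ is Lipschitz. The chain rule gives
$$\operatorname{Lip}(\tilde\sigma\circ\tilde g-\sigma\circ g)\le\varepsilon\big(\operatorname{Lip}\tilde g+\operatorname{Lip}\sigma+\operatorname{Lip}\sigma'\cdot\operatorname{Lip}g\big).$$
So a polynomial-size network of such gates, with values bounded by $2^{\mathrm{poly}}$, amplifies gate errors by at most $2^{\mathrm{poly}}$.

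A ReLU network of size $O(t)$ computes the piecewise linear interpolant of $x^2$ on $[0,1]$ at mesh $2^{-t}$ [16]. Its error in our sense is $O(2^{-t})$. After rescaling, this approximates squares, products and polynomials on bounded intervals. Taylor polynomials then handle $\sin$. The gates $\chi$ and $\kappa$ are sums of polynomials composed with clipping functions, and ReLUs compute clipping exactly. Each gate can therefore be approximated to error $2^{-t}$ in size $(dt)^{O(1)}$.

Taking $t$ to be a large polynomial gives a ReLU network $\tilde G$ such that $\tilde G-G_c$ has sup norm and Lipschitz constant at most $2^{-d}$ on all of $\mathbb R^{d-1}$. So $\tilde G$ is bi-Lipschitz and retains property 2. It retains property 1 by (2). ∎

## D Proofs for Section 5

### D.1 Thickening a generator

Let $G:\mathbb R^k\to\mathbb R^d$ be efficient and $L$-regular, with $L\le\mathrm{poly}$ and distribution $p$. Put $J=DG$ and $E=J(J^\top J)^{-1/2}$. The columns of $E$ form an orthonormal tangent frame. The map $E$ is efficient and has two polynomially bounded derivatives. Define
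$$\Psi(z,g)=\big(G(z)+\beta g,\ E(z)^\top g\big),\qquad(z,g)\in\mathbb R^k\times\mathbb R^d.$$

**Lemma D.1.** *There is $M\le\mathrm{poly}$ such that the following hold for all $0<\beta\le1/M$.*

*(a) On $\Omega=\{\|z\|\le d,\ \|g\|\le d\}$, the map $\Psi$ is injective and its inverse is $(M/\beta)$-Lipschitz.*

*(b) $\mathrm{TV}(\Psi_\#\gamma_{k+d},\ p^\beta\otimes\gamma_k)\le M\beta+e^{-d}$.*

*Proof.* The polynomials in this proof do not depend on $\beta$.

(a) Let $(z,g),(z',g')\in\Omega$ have images at distance $\rho$, and put $r=\|z-z'\|$. Regularity gives $r\le L(\rho+2d\beta)$. Apply $E(z)^\top$ to the difference of the first components. Since $E^\top J=(J^\top J)^{1/2}\succeq I/L$, we get
$$r/L\le(1+\beta)\rho+Lr^2/2+\beta\cdot\mathrm{poly}\cdot r.$$
If $\rho$ and $\beta$ are below a suitable inverse polynomial, the last two terms total at most $r/(2L)$, so $r\le4L\rho$. For larger $\rho$ we have $r\le2d\le\mathrm{poly}\cdot\rho$. Finally, $\|g-g'\|\le(\rho+Lr)/\beta$.

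(b) Let $X=G(Z)+\beta g$ with $(Z,g)$ standard Gaussian. Fix a value $x=G(z_0)+\beta g_0$ with $(z_0,g_0)\in\Omega$. Let $U_x$ be the ball of radius $4Ld\beta$ about $z_0$. Whenever $(Z,g)\in\Omega$, the value of $X$ has this form and $Z\in U_X$. This holds except with probability $e^{-\Omega(d^2)}$.

On $U_x$, split the residual into tangent and normal parts:
$$\zeta(z)=E^\top\frac{x-G(z)}\beta,\qquad g_\perp(z)=(I-EE^\top)\frac{x-G(z)}\beta.$$
Both are polynomially bounded there. Since $(I-EE^\top)J=0$,
$$\|Dg_\perp\|\le\mathrm{poly},\qquad\big\|\beta D\zeta+(J^\top J)^{1/2}(z_0)\big\|\le\beta\cdot\mathrm{poly}.$$
So $\zeta$ expands distances on $U_x$ by at least $1/(2L\beta)$, and its Jacobian determinant is constant up to a factor $1\pm\beta\cdot\mathrm{poly}$. Its image contains the ball of radius $2d$ about $\zeta(z_0)$, and hence the ball of radius $d$ about $0$.

Given $X=x$, the density of $Z$ is proportional to
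$$\exp\big(-(\|z\|^2+\|g_\perp(z)\|^2+\|\zeta(z)\|^2)/2\big).$$
The first two terms in the exponent vary by at most $\beta\cdot\mathrm{poly}$ on $U_x$. Thus, given $X=x$ and $Z\in U_x$, the density of $\zeta(Z)$ is within a factor $1\pm\beta\cdot\mathrm{poly}$ of that of $\gamma_k$ conditioned on $\zeta(U_x)$. This set has Gaussian measure $1-e^{-\Omega(d^2)}$. Averaging over $x$ proves (b). ∎

### D.2 From an inverter to a density

**Lemma D.2.** *Let $N,1/\delta\le\mathrm{poly}$. Let $\Psi:[0,1]^N\to\mathbb R^N$ be efficient, injective and $C^2$. Suppose that $\Psi$, its first two derivatives and the Lipschitz constant of its inverse are polynomially bounded. Let $\mu$ be the density of the image of the uniform distribution.*

*Then there is an injective function $F$ on bit strings, computed by polynomial-size circuits, with the following property. Any polynomial-size circuit that inverts $F$ on a $1-\delta$ fraction of inputs yields a polynomial-size circuit computing a function $\hat\mu$ with $\|\hat\mu-\mu\|_{L^1}=O(\delta)$.*

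*Proof.* Let $t$ be a large polynomial, chosen below. The bounds written $\mathrm{poly}$ in this proof do not depend on $t$. Tile the cube by cubes $Q$ of side $2^{-3t}$, and put $\varepsilon=2^{-6t}$. The inputs of $F$ are the points of $\varepsilon\mathbb Z^N\cap[0,1)^N$. Write $\lfloor\cdot\rfloor_\varepsilon$ for rounding down to $\varepsilon\mathbb Z^N$.

**Rounding on one tile.** For a tile $Q$, compute a rational affine approximation to $\Psi$ with linear part $J_Q$. By Taylor's theorem we can make it accurate on $Q$ to $\mathrm{poly}\cdot\varepsilon$ in value and to $\mathrm{poly}\cdot2^{-3t}$ in derivative. Define the integer $j=j_Q$ and the matrix $A_j$ by
$$(1+\delta)^j\le|\det J_Q|<(1+\delta)^{j+1},\qquad A_j=\operatorname{diag}\big((1+\delta)^{-j},1,\dots,1\big).$$
Then $|j|\le\mathrm{poly}$ and $|\det(A_jJ_Q)|\ge1$.

Gaussian elimination with complete pivoting factors $A_jJ_Q$ into permutations, two unit triangular matrices with entries bounded by $1$, and a diagonal matrix. The diagonal entries have modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The diagonal matrix factors further into signs, $N-1$ blocks $\operatorname{diag}(a,1/a)$, and a dilation of one coordinate by a factor at least $1$. Each block is a product of shears:
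$$\begin{pmatrix}a&0\\0&1/a\end{pmatrix}=\begin{pmatrix}1&a-a^2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/a&1\end{pmatrix}\begin{pmatrix}1&a-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

We now have $O(N)$ factors, each of norm at most $2^{\mathrm{poly}}$. For each factor $B$, the map $v\mapsto\lfloor Bv\rfloor_\varepsilon$ is injective on $\varepsilon\mathbb Z^N$. Compose these maps and add the rounded translation. The result is an efficiently computable injection $\lambda_Q$ of $\varepsilon\mathbb Z^N$ into itself, with
$$\|\lambda_Q(v)-A_j\Psi(v)\|\le2^{\mathrm{poly}}\varepsilon\qquad\text{for grid points }v\in Q.$$

**The function.** Assign to each grid point $v\in Q$ the box
$$B_v=A_j^{-1}\big(\lambda_Q(v)+[0,\varepsilon)^N\big),$$
which has volume $(1+\delta)^j\varepsilon^N$. Choose $t\ge d$ so large that $B_v$ always lies within $2^t\varepsilon$ of $\Psi(v)$.

Call $v$ *interior* if it is more than $2^{2t}\varepsilon$ from the boundary of its tile. All but an $O(N2^{-t})$ fraction of grid points are interior. For interior $v$, the set $\Psi(\operatorname{int}Q)$ contains the ball of radius $2^{2t}\varepsilon/\mathrm{poly}$ about $\Psi(v)$, so it contains $B_v$.

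The boxes of interior points are pairwise disjoint. Within a tile this holds because $\lambda_Q$ is injective, and across tiles because $\Psi$ is injective. Set
$$F(v)=\begin{cases}(j_Q,\lambda_Q(v))&\text{if }v\text{ is interior},\\(\bot,v)&\text{otherwise}.\end{cases}$$
For interior $v$, the value $F(v)$ determines $B_v$. Hence $F$ is injective.

**The density.** Let $V$ be the set of interior points that the inverter recovers. Define $\hat\mu=(1+\delta)^{-j_Q}$ on $B_v$ for each $v\in V\cap Q$, and $\hat\mu=0$ elsewhere. On these boxes $\mu=1/|\det D\Psi|$, evaluated at a point of $Q$. Therefore
$$\hat\mu\le(1+O(\delta))\,\mu\quad\text{everywhere},\qquad\int\hat\mu=|V|\,\varepsilon^N\ge1-2\delta.$$
Together these give $\|\hat\mu-\mu\|_{L^1}=O(\delta)$.

To evaluate $\hat\mu(x)$, run the inverter on $(j,\lfloor A_jx\rfloor_\varepsilon)$ for each of the polynomially many $j$, and check each answer using $F$. Reading only finitely many digits of $x$ affects the result only near box boundaries. With sufficiently many digits, still polynomial in number, the resulting $L^1$ error is negligible. ∎

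### D.3 Proof of Theorem 5.1

For all $\beta$ below a suitable inverse polynomial,
$$W_1(p^\beta,q^\beta)\ge W_1(p,q)-2\beta\sqrt d\ge W_1(p,q)/2.$$
A maximal coupling and Cauchy–Schwarz give $W_1(p^\beta,q^\beta)\le\mathrm{poly}\cdot\mathrm{TV}(p^\beta,q^\beta)^{1/2}$. So $\mathrm{TV}(p^\beta,q^\beta)\ge\Delta$ for an inverse polynomial $\Delta$ independent of $\beta$.

Let $\delta$ be a sufficiently small constant multiple of $\Delta$. Fix an inverse polynomial $\beta$ in the above range with $\beta\le\delta/M$, where $M$ works in Lemma D.1 for both generators.

Put $N=k+d$. Map each coordinate $v_i\in[0,1]$ to the Gaussian quantile of $\delta/N+(1-2\delta/N)v_i$. This map is efficient and bi-Lipschitz with polynomial constants, and it has polynomially bounded second derivatives. Its coordinates are $O(\sqrt{\log d})$, so it takes values in $\Omega$. It sends the uniform distribution to within $2\delta$ of $\gamma_N$ in total variation.

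Compose this map with the map $\Psi$ of each generator. By Lemma D.1, both compositions satisfy the hypotheses of Lemma D.2. Their densities $\mu_p$ and $\mu_q$ are within $O(\delta)$ of $p^\beta\otimes\gamma_k$ and $q^\beta\otimes\gamma_k$ in total variation. Let $F_p$ and $F_q$ be the resulting injective functions.

Suppose that, for infinitely many $d$, a polynomial-size circuit inverts $F_p\times F_q$ with probability at least $1-\delta$. Fixing one input at a time gives inverters for $F_p$ and $F_q$ with the same success probability. The test $\hat\mu_p>\hat\mu_q$ then separates $p^\beta\otimes\gamma_k$ from $q^\beta\otimes\gamma_k$ with advantage at least $\Delta-O(\delta)\ge\Delta/2$. Fixing the last $k$ coordinates by averaging contradicts $p\approx q$.

So every polynomial-size circuit fails to invert $F_p\times F_q$ on at least a $\delta$ fraction of inputs, for all large $d$. By Yao's theorem a polynomial direct power of it is one-way, and direct powers preserve injectivity. Copying unused input bits to the output extends the function to all input lengths. ∎
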